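# Tight Approximation Limits of MMSE-Based Threshold Policies for Information Freshness with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sampler-transmitter pair that updates a monitor over an erasure channel with success probability $q$, under separate sampling and transmission budgets and with delayed feedback. Banerjee and Ulukus introduced the $(W,R)_d$ policies, which transmit whenever the minimum mean-squared error (MMSE) estimate of the age reaches a threshold. They proved that a particular mixture of four such policies is a $4$-approximation. For fixed delay, they also computed the best mixture, which inherits this guarantee. We determine how far these guarantees can be improved. First, the constant $4$ cannot be lowered for their four-policy mixture. Second, whenever the long-term rates of the $(W,R)_d$ policies exist, the best mixture for the given delay law is a $\frac{2e}{e-1}\approx3.164$ approximation, and this constant cannot be lowered either. Both lower bounds come from a feedback link with two-state Markov outages, in the limit of small $q$ and small budgets. Third, for every fixed delay, the age of the best mixture is at most twice the optimal age plus $\frac{10}{q}$, and the factor $2$ is tight. The last result uses a delay-dependent lower bound that holds for all feasible policies.

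## I. Introduction

Remote monitoring and control need recent information, and the age of information is the usual measure of how recent it is [3]. Acquiring a sample and sending it draw on different resources, so a sensor may face one budget for sampling and another for transmission. When ACK/NACKs are late, the sensor must spend both budgets without knowing the age of the monitor. A natural remedy is to take a rule that is optimal under instantaneous feedback and substitute the conditional mean of the age for the age itself. In this work, we find the worst-case cost of that substitution.

The model is due to Banerjee and Ulukus. In [2], they showed that mixtures of $(W,R)$ policies, with a waiting threshold $W$ and a packet replacement threshold $R$, are optimal under instantaneous feedback. In [1], they defined the MMSE-based versions $(W,R)_d$ and gave a mixture $\pi_{d,4}$ that is a $4$-approximation for every delay process. For fixed delay, they obtained the best mixture $\pi_{w^*}$ from a finite linear program. Their guarantee for $\pi_{w^*}$ is also $4$, and the lower bounds behind it do not depend on the delay.

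Several works address imperfect feedback without a sampling budget. The works in [4], [5] compared perfect feedback with no feedback under energy or transmission limits. The works in [6], [7] designed schedulers for delayed or erroneous feedback under a transmission constraint, and [7] also derived a zero-feedback lower bound. In [8], MMSE age estimates were used in a Max-Weight scheduler, and [9] studied delayed acknowledgments in a queueing model. In our problem, the sampling budget forces retransmissions of an aging packet, and the timing of these retransmissions determines the constants.

Our first argument has an analogue in inventory theory. The projected inventory level policy of [10] holds a conditional mean at a fixed level, and for exponential demand it dominates the open-loop constant-order policy. We likewise compare a conditional-mean rule with an open-loop rule through a convex value function.

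We first show that, at every waiting threshold, some mixture over $R$ is at least as economical as blind repetition, provided that the long-term rates exist. This lowers the guarantee for the best mixture to $\frac{2e}{e-1}$. We then construct a feedback link with Markov outages on which the ratio of $\pi_{d,4}$ tends to $4$ and that of the best mixture tends to $\frac{2e}{e-1}$. Finally, for fixed delay, we prove a lower bound for all policies and an upper bound for $(W,R)_d$ policies that depend on the delay through the same function. Together they show that the age of $\pi_{w^*}$ is at most twice the optimum plus $\frac{10}{q}$. An example shows that the factor $2$ is tight.

## II. System Model and Problem Formulation

We use the model of [1]. In slot $t\ge1$, the sampling and transmission actions are $a_s(t),a_r(t)\in\{0,1\}$, with $a_s(t)\le a_r(t)$. The transmitter stores only its latest sample and discards it when its ACK arrives. Transmissions succeed independently with probability $q$. We take $0<q<1$, since feedback is uninformative for $q=1$, and write $\bar q=1-q$.

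The outcome of a transmission in slot $t$ is reported at the end of slot $t+d(t)$. The delay process is independent of the channel. Let $\mathcal I_t$ be the information of the pair at the beginning of slot $t$. Given $\mathcal I_t$, the unreported outcomes are i.i.d. Bernoulli$(q)$, and this remains true if we also condition on all delays.

Let $\Gamma_t$ be the generation time of the freshest packet delivered before slot $t$, with $\Gamma_1=0$. The age is $v_t=t-\Gamma_t$, and its MMSE estimate is $\hat v_t=\mathbb E[v_t\mid\mathcal I_t]$. For a horizon $T$, we write $\langle x\rangle=\frac1T\sum_{t=1}^T\mathbb E[x_t]$ and
$$\Delta(T)=\langle v\rangle,\qquad \nu_s(T)=\langle a_s\rangle,\qquad \nu_r(T)=\langle a_r\rangle .$$
A policy $\pi$ is feasible if $\limsup_T\nu_s(T)\le f_s$ and $\limsup_T\nu_r(T)\le f_r$, where $f_s,f_r\in(0,1]$. Its average age is $\Delta_d(\pi)=\limsup_T\Delta(T)$. The infimum over feasible causal policies, possibly randomized, is $\Delta_d^*$. Since $a_s\le a_r$, we may assume that $m=f_r/f_s\ge1$.

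For $W,R\in\mathbb N$, the policy $(W,R)_d$ transmits if and only if $\hat v_t\ge W$. It sends the stored packet if there is one of age less than $R$, and a fresh sample otherwise. A mixture draws one such policy at $t=1$ and keeps it. Let $\Delta_d^{\rm mix}$ be the infimum of $\Delta_d$ over feasible mixtures. For fixed delay, $\Delta_d^{\rm mix}=\Delta_d(\pi_{w^*})$ [1, Section IV-C].

The policy $\pi_{d,4}$ mixes the policies $(R+Q-1,R)_d$, where $R$ is the floor or ceiling of $1/f_s$ and $Q$ is the floor or ceiling of $1/(qf_r)$. It is feasible and satisfies $\Delta_d(\pi_{d,4})\le4\Delta_d^*$ [1, Theorem 1].

For $u\ge0$, let $P_1(u)=\min\{1,qu\}$ and $P_2(u)=1-\bar q^{\,u}$. Let $P_3$ be the linear interpolation of $P_2$ between consecutive integers, and note that $P_3(u)\ge1-e^{-qu}$. We define
$$W_i=\frac1{f_sP_i(m)},\qquad\text{so that}\quad 1\le W_1\le W_2\le W_3 .$$
Here $1/W_3$ is the rate at which distinct packets are delivered when each sample is blindly sent $\lfloor m\rfloor$ or $\lceil m\rceil$ times and both budgets are spent. The lower bounds of [2], carried over to delayed feedback in [1, Appendix A], give
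$$2\Delta_d^*\ge1+W_1,\qquad \Delta_d^*\ge\frac1q+\frac1{2f_s}-\frac12 .\tag{1}$$

We next record three identities. Let $\tau_t$ be the time since the latest sample taken in or before slot $t$, counting $0$ as a sampling time. We define
$$g_t=\Gamma_{t+1}-\Gamma_t,\qquad z_t=\hat v_t-\tau_t\ge0,\qquad y_t=q\,a_r(t)z_t .$$
A success in slot $t$ gives $g_t=v_t-\tau_t$, so $y_t$ is the conditional mean of the age reduction $g_t$. Hence
$$\hat v_{t+1}=\hat v_t-y_t+\xi_t+1,\qquad \mathbb E[\xi_t\mid\mathcal I_t]=0,\tag{2}$$
where $\xi_t$ is the correction due to new feedback. Telescoping $v_t$ and $v_t(v_t-1)$ gives the standard relations
$$\sum_{t=1}^Tg_t=T+1-v_{T+1},\tag{3}$$
$$2\sum_{t=1}^Tv_t=v_{T+1}(v_{T+1}-1)+\sum_{t=1}^Tg_t(g_t+2\tau_t+1).\tag{4}$$
In particular,
$$1-\sqrt{2\Delta(T)/T}\le\langle y\rangle\le1 .\tag{5}$$

## III. Analysis for Random Feedback Delay

### A. A Guarantee for the Best Mixture

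For $\lambda,z\ge0$, we define
$$V_\lambda(z)=q\sum_{i\ge0}(z\bar q^{\,i}-\lambda)^+ .$$
This is the best net gain from blindly repeating a packet whose delivery is worth $z$, when each attempt costs $q\lambda$. The function $V_\lambda$ is convex, nondecreasing, $1$-Lipschitz, and zero on $[0,\lambda]$. Moreover,
$$V_\lambda(z)-V_\lambda(\bar qz)=q(z-\lambda)^+,\qquad V_\lambda(z)\ge zP_3(m)-q\lambda m .\tag{6}$$
The second relation is an equality if $m$ is an integer and $\lambda=z\bar q^{\,m}$.

**Lemma 1.** *Let $R\le W$ and $W-R\le\lambda\le W-R+1$. For every delay process and every $T$, the policy $(W,R)_d$ satisfies*
$$\langle(\hat v-W)^+\rangle\le\frac1q,\qquad V_\lambda(W)\,\nu_s(T)+q\lambda\,\nu_r(T)\le1 .\tag{7}$$

The first inequality gives the bound $\Delta(T)\le W+\frac1q$ of [1, Lemma 1]. The second couples the two rates, which [1] bounds separately.

We call a delay process *regular* if $\nu_s(T)$ and $\nu_r(T)$ converge under every $(W,R)_d$ with $R\le W$. Fixed delays are regular, as shown in the proof of [1, Theorem 3].

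**Theorem 1.** *Suppose that the delay process is regular. For every $W\in\mathbb N$, some mixture of $(W,1)_d,\ldots,(W,W)_d$ has sampling rate at most $f_sW_3/W$ and transmission rate at most $f_rW_3/W$. Consequently,*
$$\Delta_d^{\rm mix}\le W_3+\frac1q+\frac14\le\frac{2e}{e-1}\,\Delta_d^* .$$

Appendix A contains both proofs. The weights of this mixture, like those of $\pi_{w^*}$, may depend on the delay law.

### B. A Matching Example

Let $\iota=\langle\xi^+\rangle$, which measures how much feedback moves the estimate. The next lemma shows that Lemma 1 is nearly tight when $\iota$, $q$ and $\nu_r(T)$ are small.

**Lemma 2.** *For all $W,R,T\in\mathbb N$, all $\lambda\ge0$ and every delay process, the policy $(W,R)_d$ satisfies*
$$2\Delta(T)\ge W\langle y\rangle,\tag{8}$$
$$\Delta(T)\ge\Big(1-\frac q2-\iota\Big)W-\frac12-\frac{W^2}{2T},\tag{9}$$
$$V_\lambda(W)\,\nu_s(T)+q\lambda\,\nu_r(T)\ge\langle y\rangle-\nu_r(T)-2\iota .\tag{10}$$

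**Lemma 3.** *Let $L<D$ be positive integers, and suppose that every delay is either less than $L$ or equal to $D$. Then every $(W,R)_d$ satisfies*
$$\iota\le\big\langle y_t\mathbf 1_{\{d(t)<L\}}\big\rangle+\frac{2\Delta(T)}{D-L}.$$

For an integer $n\ge8$, we define the *$n$th outage system* by
$$q=n^{-4},\quad f_s=n^{-7},\quad m=n^4+6n^3,\quad L=n^3,\quad D=n^9 .$$
Time is divided into blocks of $L$ slots, each good or bad. Outcomes in a good block are reported at the end of that block. Outcomes in a bad block have delay $D$. The block states form a Markov chain, started from a fictitious bad block $0$. It moves from bad to good with probability $\alpha=n^{-3}$ and from good to bad with probability $\beta=n^{-1}$.

**Theorem 2.** *The delay process of each outage system is regular, and as $n\to\infty$,*
$$\frac{\Delta_d(\pi_{d,4})}{\Delta_d^*}\to4,\qquad \frac{\Delta_d^{\rm mix}}{\Delta_d^*}\to\frac{2e}{e-1}.$$

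These three results are proved in Appendix B. In this system, a causal policy can probe for a good period and then transmit at full speed. A $(W,R)_d$ policy sends only enough to hold its estimate at $W$, so it makes almost no use of the good periods.

## IV. Analysis for Fixed Feedback Delay

Throughout this section, $d(t)=d\in\mathbb N$. We define
$$\Psi(x,d)=\inf_{\kappa\ge0}\Big\{x\,\frac{1+\kappa}{1+2\kappa}+2d\kappa\Big\}=x-\Big[\big(\sqrt{x/2}-\sqrt d\,\big)^+\Big]^2 .\tag{11}$$

### A. A Delay-Dependent Lower Bound

Consider one packet that is sent in rounds $j=0,1,\ldots$, with $k_j$ copies in round $j$, until a round contains a success. Here $k_0\ge1$, and finitely many $k_j$ are nonzero. We define
$$s_j=\bar q^{\,k_0+\cdots+k_{j-1}},\quad p_j=s_j-s_{j+1},\quad p=\sum_jp_j,\quad \kappa=\frac1p\sum_jjp_j,\quad U=\sum_js_jk_j .$$
Thus $p$ is the delivery probability, $\kappa$ is the mean delivery round given delivery, and $U$ is the expected number of copies.

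**Lemma 4.** *Every such schedule satisfies*
$$P_2(U)\ge p\,\frac{1+\kappa}{1+2\kappa},\qquad P_3(U)\ge\frac p{1+\kappa}.$$

A schedule can therefore beat blind repetition only by delivering in later rounds, and each round adds at least $d$ slots of age.

**Theorem 3.** *For every fixed delay $d$,*
$$2\Delta_d^*\ge1+\max\big\{W_1,\ \Psi(W_2,d),\ \min\{W_3,2d\}\big\}.$$

Both results are proved in Appendix C.

### B. The Best Mixture of $(W,R)_d$ Policies

**Lemma 5.** *For a fixed delay and $R\le W$, the expected number of packets that $(W,R)_d$ samples by slot $T$ and eventually delivers is at most $T/W$.*

**Lemma 6.** *Let the delay be fixed, let $R\le W$, and let $\theta\in[\frac18,1]$ satisfy $\theta^2W\ge2d$. Put*
$$S=\theta-\frac{\theta^2}2,\qquad w=1-\frac{\theta^2}2,\qquad H=\int_0^w\big(qr-(r-S)^+\big)^+\,dr .$$
*Then $\Delta_d((W,R)_d)\le W\big(\frac12+S-H\big)+\frac{10}q$.*

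For $\theta=\sqrt{2d/W}$, we have $W(\frac12+S)=\Psi(W,d)$, which is the function in Theorem 3. The term $H$ will pay for the difference between $W_2$ and $W_3$.

**Theorem 4.** *For every fixed delay $d$,*
$$\Delta_d(\pi_{w^*})\le2\Delta_d^*+\frac{10}q .$$
*For $q=n^{-4}$, $f_s=n^{-7}$, $f_r=n^{-2}$ and $d=n^9$, we have $\Delta_d(\pi_{w^*})/\Delta_d^*\to2$ and $q\Delta_d^*\to\infty$ as $n\to\infty$. Hence no bound $c\Delta_d^*+C/q$ with constants $c<2$ and $C$ holds for all systems with fixed delay.*

Appendix D contains these proofs. By (1), the ratio $\Delta_d(\pi_{w^*})/\Delta_d^*$ is at most $2+20\min\{f_r,f_s/q\}$. Theorem 4 thus improves on Theorem 1 when the budgets are small.

## V. Conclusion

Mixtures of $(W,R)$ policies are optimal under instantaneous feedback, and we determined what their MMSE-based versions can lose under delay. The worst-case ratio of $\pi_{d,4}$ is exactly $4$. That of the best mixture over regular delay processes is exactly $\frac{2e}{e-1}$. For fixed delays, the factor is $2$, up to an additive $\frac{10}q$. We have not determined whether this additive term can be removed, what the constant is for i.i.d. delays, or whether a mixture chosen without knowledge of the delay law can attain $\frac{2e}{e-1}$.

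## Appendix A: Proofs of Lemma 1 and Theorem 1

We write $V=V_\lambda$ and $z_t^-=\hat v_t-\tau_{t-1}-1$, with $\tau_0=0$. Then $z_1^-=0$ and $z_{t+1}^-=z_t-y_t+\xi_t\ge0$. If no sample is taken in slot $t$, then $z_t=z_t^-$. Otherwise $z_t=\hat v_t$, and $z_t-z_t^-$ is the time since the previous sample.

### A. Proof of Lemma 1

We first note that *consecutive sampling times are between $R$ and $W$ slots apart*. If fewer than $R$ slots have elapsed, then either the packet is stored and cannot be replaced, or it is acknowledged and $\hat v_t<R\le W$. If $W$ slots have elapsed, then $\hat v_t\ge W$ and any stored packet has age at least $R$, so a sample is taken.

At a transmission, $\tau_t\le R-1$. Hence $z_t\ge\hat v_t-W$ and $z_t\ge W-R+1\ge\lambda$. It follows that $q(\hat v_t-W)^+\le y_t$ in every slot, and (5) gives the first inequality.

At a sample, monotonicity and convexity give
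$$V(z_t)-V(z_t^-)\ge V(\hat v_t)-V(\hat v_t-R)\ge V(W)-V(W-R)=V(W).$$
By (6), $V(z_t-y_t)=V(z_t)-y_t+q\lambda a_r(t)$. By (2) and Jensen's inequality, $\mathbb EV(z_{t+1}^-)\ge\mathbb EV(z_t-y_t)$. Summing over $t\le T$, we obtain
$$T\big(V(W)\nu_s(T)+q\lambda\nu_r(T)\big)\le T\langle y\rangle+\mathbb EV(z_{T+1}^-).$$
Since $V(z^-_{T+1})\le\hat v_{T+1}-1$, the right-hand side is at most $T$ by (3). ∎

### B. Proof of Theorem 1

Let $\mathbf r_R$ be the pair of limiting rates of $(W,R)_d$, and let
$$\mathbf r^*=\frac{W_3}W(f_s,f_r)=\frac{(1,m)}{WP_3(m)}.$$
Suppose that no convex combination of $\mathbf r_1,\ldots,\mathbf r_W$ is at most $\mathbf r^*$ in both coordinates. By separation, some nonzero $\mathbf c\ge0$ satisfies $\mathbf c\cdot\mathbf r_R>\mathbf c\cdot\mathbf r^*$ for all $R$.

As $\lambda$ runs over $[0,W]$, the nonzero vector $(V_\lambda(W),q\lambda)$ moves continuously from $(W,0)$ to $(0,qW)$. We may therefore scale $\mathbf c$ to have this form. Choose $R\le W$ with $\lambda\in[W-R,W-R+1]$. Then (7) and (6) give $\mathbf c\cdot\mathbf r_R\le1\le\mathbf c\cdot\mathbf r^*$, a contradiction. This proves the first claim.

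Next, let $k=\lfloor W_3\rfloor$. Draw $W\in\{k,k+1\}$ with $\mathbb E[1/W]=1/W_3$ and use the corresponding mixture. The result is feasible, and
$$\mathbb E[W]=W_3+\frac{(W_3-k)(k+1-W_3)}{W_3}\le W_3+\frac14 .$$
By Lemma 1, its age is at most $W_3+\frac1q+\frac14$.

Finally, $\coth\frac u2$ decreases and $u\coth\frac u2$ increases in $u>0$. Treating $qm\ge1$ and $qm<1$ separately, we get
$$W_3\le\frac1{f_s(1-e^{-qm})}=\frac1{2f_s}+\frac1{2f_s}\coth\frac{qm}2\le\frac1{2f_s}+\frac{e+1}{e-1}\cdot\frac{W_1}2 .$$
By (1),
$$W_3+\frac1q+\frac14\le\Delta_d^*+\frac34+\frac{e+1}{e-1}\Big(\Delta_d^*-\frac12\Big)\le\frac{2e}{e-1}\Delta_d^* .\qquad∎$$

## Appendix B: Proofs of Lemma 2, Lemma 3, and Theorem 2

### A. Proof of Lemma 2

By (4), $2\Delta(T)\ge\langle g_tv_t\rangle$. By Jensen's inequality,
$$\mathbb E[g_tv_t\mid\mathcal I_t]=q\,a_r(t)\,\mathbb E[(v_t-\tau_t)v_t\mid\mathcal I_t]\ge y_t\hat v_t\ge Wy_t .$$
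This proves (8).

For (9), let $\psi(x)=\frac12[(W-x)^+]^2$, which is nonincreasing and $W$-Lipschitz on $[0,\infty)$. In an idle slot, $\psi(\hat v_t+1)-\psi(\hat v_t)\le\hat v_t-W+\frac12$. In a transmission slot, $\hat v_t\ge W$ and $\hat v_t-y_t\ge\bar qW$. Hence $W-(\hat v_t-y_t)\le\min\{y_t,qW\}$, which gives $\psi(\hat v_t-y_t+1)\le qWy_t/2$. In both cases,
$$\psi(\hat v_{t+1})-\psi(\hat v_t)\le\hat v_t-W+\frac12+\frac{qW}2y_t+W(-\xi_t)^+ .$$
We average over $t$ and use $\langle y\rangle\le1$, $\langle(-\xi)^+\rangle=\iota$ and $\psi(1)\le W^2/2$. This gives (9).

For (10), consider consecutive sampling times $\sigma'<\sigma$. Since $V$ is nonnegative and $1$-Lipschitz,
$$V(z_\sigma)-V(z_\sigma^-)\le V(W)+\min\{\sigma-\sigma',\ \hat v_\sigma-W\}.$$
For the first sample, the minimum is zero. For a later sample with no idle slot in $(\sigma',\sigma)$, the number of transmissions in $(\sigma',\sigma]$ is $\sigma-\sigma'$. If instead $s$ is the last idle slot there, then (2) gives
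$$\hat v_\sigma-W\le\sigma-s+\sum_{t=s}^{\sigma-1}\xi_t^+,$$
and $\sigma-s$ is the number of transmissions in $(s,\sigma]$. The minima up to time $T$ therefore sum to at most $\sum_{t\le T}(a_r(t)+\xi_t^+)$.

We also have
$$V(z_t-y_t)\le V(z_t)-y_t+q\lambda a_r(t),\qquad V(z_{t+1}^-)\le V(z_t-y_t)+\xi_t^+ .$$
Summing the three increments over $t\le T$ and using $V(z_{T+1}^-)\ge0=V(z_1^-)$ gives (10). ∎

### B. Proof of Lemma 3

We condition on the delay sequence, which changes neither $\hat v_t$ nor $\xi_t$. Let $\mathcal A_t=\{s:s+d(s)=t\}$. Let $\Gamma'$ be the generation time of the packet carried by the last success in $\{1,\ldots,t\}\setminus\mathcal A_t$, or $0$ if there is none. Put $B_t=\Gamma_{t+1}-\Gamma'\ge0$.

Given $\mathcal I_t$, the variable $\Gamma'$ is independent of the outcomes reported at the end of slot $t$. Thus
$$\xi_t=\mathbb E[B_t\mid\mathcal I_t]-\mathbb E[B_t\mid\mathcal I_{t+1}],\qquad\text{so}\quad \mathbb E\xi_t^+\le\mathbb EB_t .$$

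The quantity $B_t$ is the sum of $g_s$ over the successes $s\le t$ that follow the last success outside $\mathcal A_t$. Each slot $s$ contributes to at most one $B_t$. Slots with $d(s)<L$ give the first term of the lemma, since $\mathbb Eg_s=\mathbb Ey_s$.

A success with $d(s)=D$ contributes to $\sum_{t\le T}B_t$ only if $s+D\le T$ and the next $D-L$ slots contain no success. These stretches are disjoint, and each has total age at least $(D-L)^2/2$. Their number is thus at most $2\sum_{t\le T}v_t/(D-L)^2$. By (4), $\sum_{s\le T}g_s^2\le2\sum_{t\le T}v_t$. The Cauchy–Schwarz inequality bounds their total contribution by $2\sum_{t\le T}v_t/(D-L)$. ∎

### C. Proof of Theorem 2

We put $X=1/f_s=n^7$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $W$ and $R$.

*Step 1: Regularity.* Fix $R\le W$. Consider the state formed by the position in the current block, the age $v_{t-D}$, and the block states, actions, outcomes and values of $\tau$ over the last $D+1$ slots. This is a countable time-homogeneous Markov chain, so the Cesàro averages of its distributions converge pointwise. Only $v_{t-D}$ is unbounded, and $\Delta(T)\le W+\frac1q$ makes these averages tight. They therefore converge in total variation, and both rates converge.

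*Step 2: A feasible policy with age close to $X/2$.* Divide time into frames of $X$ slots and sample in the first slot of each frame. The policy is active until the packet is acknowledged or the frame ends. In an active block, it transmits in every slot (a *batch*) if the preceding block of the same frame returned feedback on this packet. Otherwise it transmits only in the first slot (a *probe*). Since $D>X$, an active block returns such feedback exactly when it is good.

The following bounds hold conditionally on everything before the frame. Each batch ends the activity with probability
$$(1-\beta)(1-\bar q^{\,L})\ge\frac{n-1}{n(n+1)}\ge\frac1{2n}.$$
Hence the expected number of batches is at most $2n$, and the expected number of batches in bad blocks is at most $2$.

A run of probes starts at the beginning of the frame or after a bad batch, and it ends at the first good block. The expected number of probes is thus at most $3/\alpha=3n^3$. Transmissions in good blocks stop within one block of their first success, so their expected number is at most $\frac1q+L$. The expected total is at most $\frac1q+3L+3n^3=m$, and the policy is feasible.

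Let $A\le X$ be the active time. Its conditional mean is at most $L(2n+3n^3)\le4X/n$. The packet is therefore undelivered with conditional probability at most $4/n$, and by induction the age $v$ at the start of each frame has mean at most $2X$. For $1\le j\le X$, the age $j$ slots later is at most $j+v\mathbf 1_{\{j\le A\}}$. Consequently,
$$\Delta_d^*\le\frac{X+1}2+\frac{8X}n .\tag{12}$$

*Step 3: Feedback barely moves the estimate.* Consider any $(W,R)_d$, and let $T\ge T_0(n)$, where $T_0(n)$ is sufficiently large. We claim that
$$\Delta(T)\le4X\ \text{ and }\ \nu_r(T)\le4\sqrt{f_r}\quad\Longrightarrow\quad \langle y\rangle\ge1-\tfrac1n,\quad W\le10X,\quad \iota=o(1).\tag{13}$$
The first two conclusions follow from (5) and (8).

Let $Y_i$ be the sum of $y_t$ over the slots $t\le T$ of block $i$. We first show that, on every sample path,
$$\sum_i(Y_i-L-qW)^+\le\sum_{t\le T+1}a_r(t)+\sum_{t\le T}\xi_t^+ .\tag{14}$$
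View $\hat v$ as a path that makes the successive moves $-y_t$, $\xi_t$ and $+1$ in slot $t$. Split the length of each move into its parts above and below the level $W$.

The path starts at $1\le W$, so its total downward length above $W$ is at most its total upward length above $W$. A move $+1$ has a part above $W$ only if the next slot has a transmission. Hence the parts of all $y_t$ above $W$ sum to at most $\sum_{t\le T+1}a_r(t)$ plus the parts of all $\xi_t^+$ above $W$.

Within a block, the path is at or above $W$ just before the first transmission and just before the last one. Between these instants, its downward and upward lengths below $W$ are equal. The last transmission goes at most $qW$ below $W$. Hence the parts of this block's $y_t$ below $W$ sum to at most $L+qW$ plus the parts of this block's $\xi_t^+$ below $W$. Adding the two estimates proves (14).

No outcome from block $i$ is reported before that block ends. Therefore $Y_i$ is a function of the channel and the earlier block states, and
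$$\mathbb E[Y_i\mathbf 1_{\{i\text{ good}\}}]\le\alpha\,\mathbb EY_i+(1-\beta)\,\mathbb E[Y_i\mathbf 1_{\{i-1\text{ good}\}}].$$
Each block is good with probability at most $\alpha/\beta$, and there are at most $2T/L$ blocks. Summing over $i$ and using (5) and (14), we get
$$\big\langle y_t\mathbf 1_{\{d(t)<L\}}\big\rangle\le\alpha+\frac{2\alpha}\beta\Big(1+\frac{qW}L\Big)+\nu_r(T)+\frac1T+(1-\beta)\iota .$$
Since $qW/L\le10$ and $f_r=O(n^{-3})$, Lemma 3 gives
$$\beta\iota\le\alpha+\frac{22\alpha}\beta+4\sqrt{f_r}+\frac1T+\frac{8X}{D-L}=O(n^{-3/2}).$$
Thus $\iota=O(n^{-1/2})$, which proves (13).

*Step 4: The policy $\pi_{d,4}$.* Each constituent has $R=X$ and $W=(2-o(1))X$. By Lemma 1 with $\lambda=W-R+1$, it satisfies the hypotheses of (13) for large $n$. By (9), its age is at least $(2-o(1))X$ for all $T\ge T_0(n)$. Together with (12) and [1, Theorem 1], this gives the first limit.

*Step 5: Arbitrary mixtures.* Let $c_r=q\bar q^{\,m}$ and $c_s=1-\bar q^{\,m}-mc_r\ge0$. Since $m$ is an integer, $c_sf_s+c_rf_r=1/W_3$. We define
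$$\Lambda(T)=\Delta(T)+W_3^2\big(c_s\nu_s(T)+c_r\nu_r(T)\big)+\frac{X\nu_r(T)}{\sqrt{f_r}}.$$
Consider any $(W,R)_d$ and $T\ge T_0(n)$. If $\Lambda(T)\le4X$, then (13) applies. By (9), and by (10) with $\lambda=W\bar q^{\,m}$,
$$\Delta(T)\ge(1-o(1))W-1,\qquad W\big(c_s\nu_s(T)+c_r\nu_r(T)\big)\ge1-o(1).$$
Therefore
$$\Lambda(T)\ge(1-o(1))\Big(W+\frac{W_3^2}W\Big)-1\ge(2-o(1))W_3 .$$
If $\Lambda(T)>4X$, the final bound also holds, because $W_3\le2X$.

As $\Lambda(T)$ is linear in the mixing weights, this bound holds for every mixture. For a feasible mixture $\pi$, we have $\limsup_T\Lambda(T)\le\Delta_d(\pi)+W_3+X\sqrt{f_r}$. Hence
$$\Delta_d^{\rm mix}\ge(1-o(1))W_3 .\tag{15}$$
Finally, $W_3/X=1/(1-\bar q^{\,m})\to\frac e{e-1}$. The second limit follows from (12), (15) and Theorem 1. ∎

## Appendix C: Proofs of Lemma 4 and Theorem 3

### A. Proof of Lemma 4

Let $s=s_1$. We use $p_j\le qs_jk_j$ for both inequalities.

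For the second inequality, let $x'=p-p_0\le\kappa$. Since $k_0$ is an integer and $q(U-k_0)\ge x'$,
$$1-P_3(U)=s\big(1-P_3(U-k_0)\big)\le se^{-x'}\le\frac s{1+x'}.$$
As $p=1-s+x'$, we get $P_3(U)\ge p/(1+x')\ge p/(1+\kappa)$.

For the first inequality, we put
$$u=1-\bar q^{\,k_1},\qquad b=-\ln(1-u)\ge\frac{2u}{2-u},\qquad x=\sum_{j\ge2}p_j\in[0,s(1-u)].$$
Then $p=1-s+su+x$ and $\bar q^{\,U}\le se^{-sb-x}$. Also $p\kappa\ge M$, where $M=su+2x$. It therefore suffices to show that
$$1-se^{-sb-x}-p+\frac{pM}{p+2M}\ge0 .\tag{16}$$
The function $pM/(p+2M)$ is concave in $(p,M)$, so the left-hand side is concave in $x$. We only need to check the two endpoints.

*The case $x=0$.* If $u=0$, then (16) is an equality. Otherwise it reads
$$1-e^{-sb}\ge\frac{2su^2}{1-s+3su}.$$
We have
$$1-e^{-sb}\ge\frac{sb}{1+sb}\ge\frac{2su}{2-u+2su}.$$
It is thus enough that $1-s+3su\ge u(2-u)+2su^2$. This inequality is linear in $s$ and holds at $s=0$ and $s=1$.

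*The case $x=s(1-u)$.* Now $p=1$ and $M=s(2-u)$. With $\delta=1+u-b$, (16) reads
$$1+2s-e^{(2-\delta)s}\le\frac{1-u}{2-u}.\tag{17}$$
This is clear if $\delta\le0$. Otherwise, the bound on $b$ gives
$$0<\delta\le\frac{(1-u)(2+u)}{2-u}\le1 .$$
The maximum over $s$ of the left-hand side of (17) is
$$1-\frac2{2-\delta}+\frac2{2-\delta}\ln\frac2{2-\delta}=\int_0^\delta\frac2{(2-r)^2}\ln\frac2{2-r}\,dr .$$
The integrand has a power series with nonnegative coefficients and no constant term. The integral is therefore at most $\delta^2$ times its value at $\delta=1$, which is $2\ln2-1<\frac25$.

It remains to check that $\frac25(1-u)(2+u)^2\le2-u$. Since $(1-u)(2+u)^2\le4-3u^2$, this follows from $6u^2-5u+2>0$. ∎

### B. Proof of Theorem 3

The term $W_1$ is (1). For the other two terms, consider a feasible policy with finite average age. By (5), $\langle y\rangle\to1$.

For a packet sampled at $\sigma\le T$, condition on the randomness of the policy and on all channel outcomes before $\sigma$. This fixes $v_\sigma$. It also fixes the *plan* of the packet, namely the slots up to $T$ in which it would be sent if all its transmissions failed.

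Divide the slots from $\sigma$ onward into rounds of $d+1$ slots, and let $k_j$ count the planned slots in round $j$. No outcome of a round is reported before that round ends. Hence, if all earlier rounds failed, all $k_j$ transmissions are made.

With $p,\kappa,U$ as in Lemma 4, the packet therefore uses at least $U$ transmissions in expectation. With probability $p_j$, its first success is in round $j$, and that success has $g_t=v_\sigma$ and $\tau_t\ge jd$.

Give each packet the weight $pv_\sigma$. The expected total weight is $T\langle y\rangle$. Let $\bar v$ and $\bar\kappa$ be the means of $v_\sigma$ and $\kappa$ under the normalized weights, taken over both packets and sample paths. By (4),
$$2\Delta(T)\ge\langle y\rangle\,(\bar v+2d\bar\kappa+1).\tag{18}$$

Let $\Omega_2(\kappa)=\frac12+\frac1{2(1+2\kappa)}$ and $\Omega_3(\kappa)=\frac1{1+\kappa}$. Both are log-convex, so $\Omega_i(\kappa)/v$ is jointly convex in $(v,\kappa)$. For $i=2,3$, concavity of $P_i$, Lemma 4 and Jensen's inequality give
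$$\nu_s(T)\,P_i\Big(\frac{\nu_r(T)}{\nu_s(T)}\Big)\ge\frac1T\,\mathbb E\sum_\sigma P_i(U)\ge\frac1T\,\mathbb E\sum_\sigma pv_\sigma\frac{\Omega_i(\kappa)}{v_\sigma}\ge\langle y\rangle\frac{\Omega_i(\bar\kappa)}{\bar v}.$$
The left-hand side is continuous and nondecreasing in both rates, so its limit superior is at most $1/W_i$. Substituting the resulting bound on $\bar v$ into (18) and letting $T\to\infty$, we obtain
$$2\Delta_d(\pi)\ge1+\inf_{\kappa\ge0}\{W_i\Omega_i(\kappa)+2d\kappa\}.$$
For $i=2$, the infimum is $\Psi(W_2,d)$. For $i=3$, it is at least $\min\{W_3,2d\}$, because $\frac1{1+\kappa}+\kappa\ge1$. ∎

## Appendix D: Proofs of Lemma 5, Lemma 6, and Theorem 4

### A. Proof of Lemma 5

Condition on $\mathcal I_\sigma$ at a sampling time $\sigma$. Let $\mathbf Z$ be the vector of unreported earlier outcomes, with $1$ denoting success. The age $v_\sigma$ is nonincreasing in $\mathbf Z$. So is its conditional mean $G_j$ given the part of $\mathbf Z$ that is reported before slot $\sigma+j$.

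Suppose that all transmissions of the new packet fail. Let $N_j$ count those made before slot $\sigma+j$, with $N_j=0$ for $j\le0$. For $0\le j<R$,
$$\hat v_{\sigma+j}=j+G_j\,\bar q^{\,N_j-N_{j-d}} .$$
Let $K_j$ be the least integer $k\ge0$ with $G_j\bar q^{\,k}<W-j$. The policy transmits in slot $\sigma+j$ exactly when $N_j-N_{j-d}<K_j$. Thus
$$N_{j+1}=\max\big\{N_j,\ \min\{N_j+1,\ N_{j-d}+K_j\}\big\}.$$
By induction, $N_R$ is nonincreasing in $\mathbf Z$. Given $\mathbf Z$, the packet is delivered with probability $1-\bar q^{\,N_R}$, which is therefore also nonincreasing in $\mathbf Z$.

Harris's inequality [11] states that two nonincreasing functions of independent Bernoulli variables have nonnegative covariance. Since $\hat v_\sigma\ge W$, it gives
$$\mathbb E[v_\sigma\mathbf 1_{\{\text{delivered}\}}\mid\mathcal I_\sigma]\ge W\,\mathbb P(\text{delivered}\mid\mathcal I_\sigma).$$
The sum of $v_\sigma$ over the delivered packets with $\sigma\le T$ telescopes to the last of their generation times, which is at most $T$. The lemma follows. ∎

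### B. Proof of Lemma 6

Let $d_1=\theta^2W/2\ge d$, so that $W-d_1=wW$. For $t>d$, the age $v_{t-d}$ is known in slot $t$, and hence $\hat v_t\le v_{t-d}+d_1$. Therefore
$$(v_{t-d}-wW)^+\le(v_{t-d}+d_1-\hat v_t)+(\hat v_t-W)^+ .$$
We sum over $d<t\le T+d$ and use $\mathbb E\hat v_t=\mathbb Ev_t$ and (7). This gives
$$\limsup_{T\to\infty}\,\langle(v-wW)^+\rangle\le d_1+\frac1q .\tag{19}$$

Let $F_T$ be the distribution function of $v_t-\omega$, where $t$ is uniform on $\{1,\ldots,T\}$ and $\omega$ is uniform on $[0,1]$, both independent of everything else. Thus $F_T$ linearly interpolates the values $F_T(j)=\langle\mathbf 1_{\{v\le j\}}\rangle$. Choose horizons along which $\Delta(T)$ tends to its limit superior and $F_T$ converges pointwise to some $F$. We need two properties of $F$.

First, a given age value occurs at most once for each value of $\Gamma_t$. By Lemma 5, the slope of $F$ is at most $1/W$.

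Second, fix $j\le W$. Samples are at most $W$ slots apart, so asymptotically at least a fraction $j/W$ of the slots $t$ have a sample in $[t-j,t-1]$. The first sample in this window is delivered at once with probability $q$, and then $v_t\le j$. Hence $F(rW)\ge qr$ for $0\le r\le1$.

By the slope bound, Fatou's lemma and (19),
$$\frac W2\big(1-F(wW)\big)^2\le\int_{wW}^\infty(1-F)\le d_1+\frac1q .$$
Since $\theta\ge\frac18$,
$$1-F(wW)\le\sqrt{\theta^2+\frac2{qW}}\le\theta+\frac8{qW}.$$
Using the slope bound again, together with the second property, we obtain
$$F(rW)\ge\max\{qr,\ r-S\}-\frac8{qW},\qquad 0\le r\le w .$$
The integral of this maximum over $[0,w]$ is $\frac12(1-\theta)^2+H=\frac12-S+H$.

Finally, $v=wW+(v-wW)^+-(wW-v)^+$ and $\langle(wW-v)^+\rangle\ge\int_0^{wW}F_T-\frac12$. With (19), this gives
$$\Delta_d((W,R)_d)\le W+\frac1q+\frac12-\int_0^{wW}F\le W\Big(\frac12+S-H\Big)+\frac9q+\frac12 .\qquad∎$$

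### C. Proof of Theorem 4

Let $\rho=W_1/W_3$ and $\eta=1-W_2/W_3$. Since $P_3(m)\ge\max\{q,1-e^{-qm}\}$, we have $\rho\ge\max\{q,1-\frac1e\}$. We first bound $\eta$.

**Lemma 7.** *We have $\eta\le q/8$ and $8\bar q\rho\eta\le q(2\rho-1)^2$.*

*Proof.* Write $m=k+\gamma$, where $k=\lfloor m\rfloor\ge1$. In the binomial series of $(1-q)^\gamma$, each coefficient after the linear one has absolute value at most $\gamma(1-\gamma)/2$. Thus
$$\eta=\frac{\bar q^{\,k}(1-q\gamma-\bar q^{\,\gamma})}{P_2(m)}\le\frac{\gamma(1-\gamma)\,q^2\,\bar q^{\,k-1}}{2P_3(m)}.$$
Since $P_3(m)\ge q$, the first claim follows. For the second, it suffices to show that
$$4\gamma(1-\gamma)\,\bar q^{\,k}\max\{q,1/m\}\le(2\rho-1)^2 .\tag{20}$$

For $j\ge1$, the maximum of $(2j+1)q\bar q^{\,j}$ over $q$ is $(2j+1)j^j/(j+1)^{j+1}$. Its logarithmic derivative in $j$ is $\frac2{2j+1}-\ln(1+\frac1j)<0$. Hence
$$(2j+1)\,q\bar q^{\,j}\le\tfrac34 .\tag{21}$$

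If $qm\ge1$, let $j=\lfloor1/q\rfloor\le k$ and $h=q\bar q^{\,j}$. Then $\rho\ge P_3(1/q)=1-jh$. By (21), $2\rho-1\ge h+\frac14\ge\sqrt h$, which gives (20).

If $qm<1$, then $m\rho=\sum_{i<k}\bar q^{\,i}+\gamma\bar q^{\,k}$. For $k=1$,
$$m^2(2\rho-1)^2=(1-\gamma+2\gamma\bar q)^2\ge8\gamma(1-\gamma)\bar q,$$
and (20) follows from $m<2$.

For $k\ge2$ and fixed $m$, the derivative of $2m\rho-\bar q^{\,k}$ in $\bar q$ is at least $2(k-1)\bar q^{\,k-2}-k\bar q^{\,k-1}\ge0$. Hence $2\rho-\bar q^{\,k}/m$ is at least its value at $q=1/m$, which is at least $\frac54$ by (21). Thus $2\rho-1\ge\bar q^{\,k}/m+\frac14\ge\sqrt{\bar q^{\,k}/m}$, and (20) follows. ∎

*The upper bound.* Take $W=\lceil W_3\rceil$. By Theorem 1, some mixture of the policies $(W,R)_d$ with $R\le W$ is feasible. We show that each of them has age at most $2\Delta_d^*+\frac{10}q$.

If $2d\ge W$, then Theorem 3 gives $2\Delta_d^*\ge1+W_3\ge W$, and Lemma 1 suffices. Otherwise, let $\theta=\max\{\frac18,\sqrt{2d/W}\}$. By Lemma 6, it is enough to prove
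$$W\big(\tfrac12+S-H\big)\le2\Delta_d^* .\tag{22}$$
If $\frac12+S\le\rho$, then (22) follows from $\rho W\le W_1+1$ and (1). This covers $\theta=\frac18$, because $\frac58<1-\frac1e$.

Now suppose that $\frac12+S>\rho$. Then $\theta=\sqrt{2d/W}$ and $W(\frac12+S)=\Psi(W,d)$. Since $(1-\eta)W\le W_2+1$, the infimum in (11) and Theorem 3 give
$$(1-\eta)\Psi(W,d)\le\Psi(W_2,d)+1\le2\Delta_d^* .$$
It remains to show that $H\ge\eta(\frac12+S)$.

If $S\le\bar qw$, then $H=qS^2/(2\bar q)$. The ratio $S^2/(\frac12+S)$ increases in $S$, so Lemma 7 gives
$$\frac H{\frac12+S}\ge\frac{q(2\rho-1)^2}{8\bar q\rho}\ge\eta .$$

If $S>\bar qw$, then $0\le w-S<qw$, and
$$H=\tfrac12\big(qw^2-(w-S)^2\big)\ge\tfrac12qwS .$$
In this case $\theta\ge\frac15$, since otherwise both $q\le\rho<\frac12+S<0.7$ and $\bar q<S/w<0.21$ would hold. The log-concave function $2S(4w-1)=\theta(2-\theta)(3-2\theta^2)$ is at least $1$ at $\theta=\frac15$ and at $\theta=1$, and hence between them. Thus $4wS\ge\frac12+S$, and by Lemma 7,
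$$H\ge\frac q8\Big(\frac12+S\Big)\ge\eta\Big(\frac12+S\Big).$$
This proves (22).

*Tightness.* Let $X=n^7$ and $m=n^5$. Consider the feasible policy that samples every $X$ slots and sends each packet in the first $m$ slots of its frame. Put $A=m$ if the packet is delivered and $A=X$ otherwise. Then $\mathbb EA\le m+e^{-n}X\le4X/n$, and the argument for (12) applies unchanged.

Lemma 3 with $L=1$ and $D=n^9$ gives $\iota=O(n^{-2})$ whenever $\Delta(T)\le4X$, so (13) holds here as well. Step 5 of Appendix B uses only (13), the integrality of $m$, the bounds $X\le W_3\le2X$, and $q,f_r\to0$. Hence (15) gives $\Delta_d(\pi_{w^*})\ge(1-o(1))X$.

By (1) and (12), $\Delta_d^*=(\frac12+o(1))X$, so $q\Delta_d^*\to\infty$. Together with the upper bound, this shows that the ratio tends to $2$. ∎
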